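# What a Relative-Error Allowance Is Worth in Differential Privacy: A Spectral Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a private release must fall within $\tau+\theta|x|$ of the true answer $x$ with probability $\rho$. We ask how much privacy the relative allowance $\theta$ can buy, and answer with bounds that match over all mechanisms. For arbitrary data-dependent intervals, the best failure probability under $\epsilon$-DP is given, within a factor $e^\epsilon$, by the norms of explicit tridiagonal matrices. For relative error and small sensitivity, the saving grows like $\theta^{2/3}$, and its exact constant involves a zero of the Airy function or its derivative. This holds for $(\epsilon,\delta)$-DP, and for Rényi DP with any fixed number of jointly answered queries. For large sensitivity $\Delta$, any positive allowance brings the optimal loss down to $\log\log(\Delta/\tau)+O(1)$, and we determine the additive constant.

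## 1. Introduction

Analysts who use differential privacy (DP) often fix the accuracy they need and then seek the smallest privacy loss that permits it. Jiang, Zhang, Lu, Du, Sharma and Yan [1] formalize this by assigning a *preferred region* $\mathcal S(x)$ to each true answer $x=Q(X)$. The release $Y$ must satisfy

$$\Pr\nolimits_x[Y\in\mathcal S(x)]\ge\rho\qquad\text{for every }x.\tag{1}$$

Their main data-dependent example is relative error with an offset:

$$\mathcal S(x)=[x-r(x),\,x+r(x)],\qquad r(x)=\tau+\theta|x|.\tag{2}$$

Their privacy-boosting (PB-DP) mechanism meets (1) by reweighting a kernel noise distribution toward $\mathcal S(x)$. The boosting rate is set at $x=0$, where $\theta$ plays no role.

This raises a question: *how much is $\theta$ worth to the best possible mechanism?* Privacy is a worst-case guarantee, and near zero the regions are only a factor $1+O(\theta)$ wider than they are without the allowance. One might therefore expect a saving of order $\theta$ at most. The true saving is larger. Write $\beta=1-\rho$, and let $\Delta$ be the sensitivity.

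**Small sensitivity.** As $\Delta/\tau\to0$, the optimal $\epsilon$ is asymptotic to $t^*(\theta)\Delta/\tau$, where $t^*$ solves an explicit eigenvalue equation. With $t_0=\log(1/\beta)$,

$$t^*(\theta)=t_0-2^{1/3}\lambda\,(t_0\theta)^{2/3}+o(\theta^{2/3}).$$

Here $\lambda=2.338\ldots$ for nonnegative queries and $\lambda=1.018\ldots$ for signed ones. For a nonnegative query at 90% confidence, a 5% allowance saves about 20% of the budget.

**Composition.** Under Rényi DP (RDP) the best noise has a different shape, but the exponent $2/3$ and the constant $\lambda$ reappear. Correlating the noise across queries improves neither term of the expansion.

**Large sensitivity.** As $\Delta/\tau\to\infty$, the optimal loss is $\log\log(\Delta/\tau)+O(1)$. PB-DP with a Gaussian kernel needs at least $(1-o(1))\log(\Delta/\tau)$, which is exponentially more.

We make three contributions:

1. We give a mechanism for arbitrary preferred intervals, with a spectral converse that applies to every mechanism (Theorem 1).
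2. We prove the two-thirds law, with exact constants, for $(\epsilon,\delta)$-DP and for RDP (Theorems 2 and 3).
3. We find the optimal loss at large sensitivity up to an additive $o(1)$ under both definitions (Theorem 4).

### 1.1. Related works

PB-DP extends budget recycling [2]. Other approaches to relative error include iReduct [3] and noise added on a logarithmic scale [4]. Fitzsimons [5] shows that, under expected relative error, the optimal count-dependent budget decays as the inverse square of the count, and brackets its limiting constant within a factor of three. That result concerns large counts. We study the ordinary worst-case budget, which is governed by small answers.

Geng and Viswanath [6] find the optimal pure-DP noise for costs that depend only on $Y-x$. For counting queries, Gupte and Sundararajan [7], following [8], show that some remapping of geometric noise is minimax optimal. The remapping is the solution of a linear program. The idea of remapping standard noise is thus known. Theorem 1 evaluates the optimum and also covers real-valued queries.

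Our remapping is Neyman's inversion of acceptance intervals. Its recursion is related to the fixed-size confidence procedures of Zeytinoglu and Mintz [9] and to the Push algorithm of Asparouhov and Lorden [10]. The link between continued fractions and tridiagonal matrices is classical [11].

Levit [12] and Bickel [13] showed that second-order minimax risk in Gaussian estimation is governed by a principal eigenvalue, and we borrow that viewpoint. In our problem the observation channel is also optimized. The base density in Section 4.2 is Huber's density of least Fisher information with prescribed quantiles [14]. Alghamdi et al. [15] derive optimal additive noise from Schrödinger ground states, obtaining an Airy density for mean absolute error. Here the Airy function has another role: it determines how the *bias* of the noise varies with the true answer.

## 2. Preliminaries of Differential Privacy

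True answers range over an interval $\mathcal D\subseteq\mathbb R$, and $x,x'$ are *neighbors* if $|x-x'|\le\Delta$. As in [1], a mechanism depends on the data through $x$. It is an arbitrary Markov kernel $x\mapsto P_x$, with no assumption of additivity or symmetry.

**Definition 1** ([16]). A mechanism is $(\epsilon,\delta)$-DP if $P_x(A)\le e^\epsilon P_{x'}(A)+\delta$ for all neighbors and all events $A$. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 2** ([17]). For $\alpha>1$, a mechanism is $(\alpha,\epsilon)$-RDP if all neighbors satisfy

$$D_\alpha(P_x\|P_{x'}):=\frac1{\alpha-1}\log\int(dP_x)^\alpha(dP_{x'})^{1-\alpha}\le\epsilon.$$

We write $\epsilon^*(\delta)$ and $\epsilon^*_\alpha$ for the infimum of $\epsilon$, under the respective definition, over mechanisms satisfying (1).

## 3. Spectral Framework

In this section each $\mathcal S(x)$ is any compact interval containing $x$, and $1/2<\rho<1$. Write $x\prec x'$ if $x<x'$ and $\mathcal S(x)\cap\mathcal S(x')=\emptyset$. In that case $\mathcal S(x)$ lies to the left of $\mathcal S(x')$.

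### 3.1. The Split Mechanism

Constraint (1) limits the probability of a miss, but leaves its direction free. Our mechanism divides $\beta$ between low and high misses in a way that depends on $x$.

A *$k$-split* is a pair of functions $a,b:\mathcal D\to[0,\beta]$ with $a+b=\beta$ and

$$4\,b(x)\,a(x')\ge e^{-k(x'-x)}\qquad\text{whenever }x\prec x'.\tag{3}$$

It defines open, possibly unbounded, acceptance intervals

$$A(x)=\Big(x-\tfrac1k\log\tfrac1{2a(x)},\ \ x+\tfrac1k\log\tfrac1{2b(x)}\Big).$$

The *split mechanism* draws $Z=x+\mathrm{Lap}(1/k)$ and releases

$$Y=\sup\{\min\mathcal S(x'):\ Z\in A(x')\},$$

or $0$ if this set is empty.

### 3.2. Privacy Analysis

A *packing* is a finite sequence $x_0\prec\dots\prec x_L$ in $\mathcal D$. Its matrix $J$ is symmetric and tridiagonal, with zero diagonal and

$$J_{n,n+1}=\tfrac12e^{-k(x_{n+1}-x_n)/2}.$$

Let $\Lambda(k)$ be the supremum of the spectral norm $\|J\|$ over all packings.

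**Theorem 1.** *Let $\epsilon>0$ and $k=\epsilon/\Delta$.*

*(a) A $k$-split exists if and only if $\Lambda(k)\le\beta$. Its split mechanism is $\epsilon$-DP and satisfies (1).*

*(b) If any $(\epsilon,\delta)$-DP mechanism satisfies (1), then $\Lambda(k)\le e^\epsilon(\beta+2\delta/\epsilon)$.*

The proof is in Appendix A. Privacy ties the high misses at one answer to the low misses at the next, and the matrix norm adds up these constraints along a packing.

## 4. Case Study: Relative Error

From now on $\mathcal S$ is given by (2), with $\tau>0$ and $0<\theta<1$, and $\mathcal D$ is $[0,\infty)$ or $\mathbb R$. Let $-\lambda$ be the largest zero of the Airy function $\mathrm{Ai}$ in the first case, and of $\mathrm{Ai}'$ in the second. Put

$$\kappa=\frac{1+\theta}{1-\theta},\qquad \bar x_n=\frac\tau\theta(\kappa^n-1),\qquad \bar x_{-n}=-\bar x_n\qquad(n\ge0).$$

Then $\bar x_{n+1}-\bar x_n=r(\bar x_n)+r(\bar x_{n+1})$, so the regions of consecutive grid points touch. Dilating finitely many grid points of $\mathcal D$ by any factor above $1$ gives a packing.

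### 4.1. Small Sensitivity under $(\epsilon,\delta)$-DP

Fix $1/2<\rho<1$ and define $t^*(\theta)=\inf\{t>0:\Lambda(t/\tau)\le\beta\}$. By scaling, $t^*$ does not depend on $\tau$.

**Proposition 1.** *For all $\theta$, $\tau$ and $\Delta$,*

$$\frac{t^*\Delta}{\tau+\Delta}\le\epsilon^*(0)\le\frac{t^*\Delta}{\tau}.$$

*For fixed $\theta$, if $\Delta/\tau\to0$ and $\delta=o(\Delta/\tau)$, then $\epsilon^*(\delta)\sim t^*\Delta/\tau$. For $\mathcal D=[0,\infty)$, $\Lambda(t/\tau)$ is the norm of the single matrix with*

$$J_{n,n+1}=\tfrac12\exp\big(-t\kappa^n/(1-\theta)\big),\qquad n=0,1,\dots$$

**Theorem 2.** *With $t_0=\log(1/\beta)$, as $\theta\to0$,*

$$t^*(\theta)=t_0-2^{1/3}\lambda\,(t_0\theta)^{2/3}+o(\theta^{2/3}).$$

Both are proved in Appendix C. For intuition, take $\tau=1$ and let the misses shift gradually from high to low over a range of answers of length $\ell$. This makes neighbors more alike and saves privacy loss within the range. Where the shift levels off, it costs order $\ell^{-2}$. By then the regions have widened by $\theta\ell$, which can pay for it. The two quantities balance at $\ell\asymp\theta^{-1/3}$, where both are of order $\theta^{2/3}$.

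### 4.2. Small Sensitivity under RDP and Composition

Consider $T$ queries answered jointly. Now $x\in\mathcal D^T$, neighbors satisfy $\|x-x'\|_\infty\le\Delta$, and (1) is required of each coordinate of the output. Let $\epsilon^*_{\alpha,T}$ be the optimal RDP loss.

For $\rho\in(0,1)$, there is a unique $\omega\in(0,\pi/2)$ with $\cos^2\omega/(1+\omega\tan\omega)=\beta$. Set

$$m=\omega\tan\omega,\qquad K=\frac{\omega^2m}{1+m}.$$

**Theorem 3.** *Fix $\alpha>1$, $T\ge1$ and $\rho\in(0,1)$. The lower and upper limits of $\tau^2\epsilon^*_{\alpha,T}/(2\alpha T\Delta^2)$ as $\Delta/\tau\to0$ both equal*

$$K-\lambda\,(2K\theta)^{2/3}+o(\theta^{2/3})\qquad(\theta\to0).$$

The mechanism treats the queries independently. It starts from the density $g^2$, where

$$g(z)=\sqrt{\frac m{1+m}}\times\begin{cases}\cos\omega z,&|z|\le1,\\ e^{-m(|z|-1)}\cos\omega,&|z|>1.\end{cases}$$

It tilts this density exponentially by an amount that varies slowly with $x$, then rescales it so that (1) holds with equality. Appendix D proves the lower bound and Appendix E analyzes the mechanism.

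### 4.3. Large Sensitivity

Let $N=\log(\Delta/\tau)/\log\kappa$ when $\mathcal D=[0,\infty)$, and twice that when $\mathcal D=\mathbb R$.

**Theorem 4.** *Fix $\theta,\rho\in(0,1)$, $\delta\in[0,\rho)$ and $\alpha>1$. As $\Delta/\tau\to\infty$,*

$$\epsilon^*(\delta)=\log\frac{(\rho-\delta)N}{\beta}+o(1),\qquad \epsilon^*_\alpha=\log\frac N\beta+\frac{\alpha}{\alpha-1}\log\rho+o(1).$$

*Under either definition, a PB-DP mechanism with a centered Gaussian kernel that satisfies (1) has loss at least $\log(\Delta/\tau)-\log\log(\Delta/\tau)-O(1)$.*

Only about $N$ disjoint regions fit within one sensitivity of zero. The mechanism in Appendix F is a randomized response over the geometric grid $(\bar x_n)$.

## 5. Numerical Evaluation

For $\mathcal D=[0,\infty)$, we have $\Lambda(t/\tau)\le\beta$ exactly when the recursion $a_0=0$, $a_{n+1}=J_{n,n+1}^2/(\beta-a_n)$ stays below $\beta$ for the matrix of Proposition 1. At $\rho=0.9$ this gives the following rounded values.

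| $\theta$ | $\to0$ | 0.01 | 0.05 | 0.10 | 0.20 |
|---|---|---|---|---|---|
| $t^*(\theta)$ | 2.30 | 2.11 | 1.83 | 1.63 | 1.36 |
| Saving | 0 | 8% | 20% | 29% | 41% |

The two-term expansion gives $2.06$ at $\theta=0.01$ and $1.61$ at $\theta=0.05$. It overstates the saving at these values, so calibration should use the recursion.

## 6. Discussions

### 6.1. Asymmetry Is Necessary

Suppose an $\epsilon$-DP mechanism misses high and low equally often at every $x$, as PB-DP does with any symmetric kernel. Apply (5) below with $x=0$ and $x'\downarrow\bar x_1$. Both miss probabilities are at most $\beta/2$, so

$$\epsilon\ge(1-\theta)\,t_0\Delta/(\tau+\Delta).$$

At small sensitivity, such a mechanism saves at most a fraction $\theta$.

### 6.2. Comparison with the PB-DP Accountant

We do not use the losses reported in [1] as a baseline. Proposition 1 of [1] weights the boundary strips by their mass under the kernel, before boosting. For absolute error and a Gaussian kernel of growing variance, these weights and the kernel's privacy profile all tend to zero. The formula would then certify every $\epsilon>0$ with arbitrarily small $\delta$, which Theorem 1(b) rules out.

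## 7. Conclusions

A relative allowance saves a fraction of order $\theta^{2/3}$ of the privacy budget at small sensitivity, and makes the budget doubly logarithmic at large sensitivity. The constants are sharp in both regimes. Two cases remain open: the exact optimum when $\Delta$ and $\tau$ are comparable, and the small-sensitivity RDP optimum at a fixed $\theta$.

## References

[1] B. Jiang, W. Zhang, D. Lu, J. Du, S. Sharma, Q. Yan. Meeting utility constraints in differential privacy: A privacy-boosting approach. IEEE S&P, 2025. arXiv:2412.10612.

[2] B. Jiang, J. Du, S. Sharma, Q. Yan. Budget recycling differential privacy. IEEE S&P, 2024.

[3] X. Xiao, G. Bender, M. Hay, J. Gehrke. iReduct: Differential privacy with reduced relative errors. SIGMOD, 2011.

[4] J. Le Ny, G. Pappas. Privacy-preserving release of aggregate dynamic models. HiCoNS, 2013.

[5] J. Fitzsimons. Better privacy guarantees for larger groups. arXiv:2607.14406, 2026.

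[6] Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. IEEE Trans. Inf. Theory, 2016.

[7] M. Gupte, M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS, 2010.

[8] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.

[9] M. Zeytinoglu, M. Mintz. Optimal fixed size confidence procedures for a restricted parameter space. Ann. Statist., 1984.

[10] T. Asparouhov. Sequential fixed width confidence intervals. PhD thesis, Caltech, 2000.

[11] T. S. Chihara. *An Introduction to Orthogonal Polynomials*. Gordon and Breach, 1978.

[12] B. Ya. Levit. On asymptotic minimax estimates of the second order. Theory Probab. Appl., 1980.

[13] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist., 1981.

[14] P. J. Huber. Fisher information and spline interpolation. Ann. Statist., 1974.

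[15] W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, L. Sankar. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. ISIT, 2023.

[16] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[17] I. Mironov. Rényi differential privacy. CSF, 2017.

## Appendix A. Proof of Theorem 1

**A norm bound.** Suppose $a,b\ge0$ satisfy $4b(x)a(x')\ge c^{-2}e^{-k(x'-x)}$ whenever $x\prec x'$. For any packing and any vector $v$,

$$|v^\top Jv|\le c\sum_n2\sqrt{b(x_n)a(x_{n+1})}\,|v_nv_{n+1}|\le c\sum_n\big(b(x_n)v_n^2+a(x_{n+1})v_{n+1}^2\big).$$

Hence

$$\Lambda(k)\le c\,\sup(a+b).\tag{4}$$

In particular, the existence of a $k$-split implies $\Lambda(k)\le\beta$.

**Constructing a split.** Assume $\Lambda(k)\le\beta$. For a packing $x_0\prec\dots\prec x_L$, set $a_0=0$ and $a_{n+1}=J_{n,n+1}^2/(\beta-a_n)$. The numbers $\beta-a_n$ are the Gaussian-elimination pivots of the positive semidefinite matrix $\beta I-J$. Since $J$ is nonnegative and irreducible, its proper principal submatrices have norm strictly below $\beta$, by Perron–Frobenius. Thus $a_n<\beta$ for $n<L$, and $a_L\le\beta$.

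Let $a(x)$ be the supremum of $a_L$ over packings ending at $x$, and let $b=\beta-a$. If $x\prec x'$, we can append $x'$ to any such packing. This gives $4a(x')(\beta-a_L)\ge e^{-k(x'-x)}$, and letting $a_L\to a(x)$ proves (3).

**The mechanism.** The release is a function of $Z$, measurable because the intervals $A(x)$ are open. It is therefore $\epsilon$-DP. Since $a,b\le1/2$, we have $\Pr_x[Z\notin A(x)]=a(x)+b(x)=\beta$.

Taking logarithms in (3) shows that $A(x)$ and $A(x')$ are disjoint when $x\prec x'$. So if $Z\in A(x)$, every region $\mathcal S(x')$ with $Z\in A(x')$ meets $\mathcal S(x)$. Then $\min\mathcal S(x)\le Y\le\max\mathcal S(x)$, which proves (a).

**The converse.** Given an $(\epsilon,\delta)$-DP mechanism satisfying (1), let $a(x)=P_x(Y<\min\mathcal S(x))$ and $b(x)=P_x(Y>\max\mathcal S(x))$. Put $\eta=\delta/(e^\epsilon-1)$ and $\tilde p=(p+\eta)/(1+2\eta)$. The map $p\mapsto\tilde p$ commutes with $p\mapsto1-p$, and it turns $p\le e^\epsilon p'+\delta$ into $\tilde p\le e^\epsilon\tilde p'$.

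Let $x\prec x'$, and join them by $j\le(x'-x)/\Delta+1$ neighbor steps. Let $p_i$ be the probability of $\{Y\le\max\mathcal S(x)\}$ at the $i$th point. Then $p_0=1-b(x)\ge1/2$ and $p_j\le a(x')\le1/2$. Choose $i$ with $p_i\ge1/2\ge p_{i+1}$. Chaining the privacy inequalities gives $\tilde b(x)\ge\frac12e^{-(i+1)\epsilon}$ and $\tilde a(x')\ge\frac12e^{-(j-i)\epsilon}$. Therefore

$$4\,\tilde b(x)\,\tilde a(x')\ge e^{-2\epsilon}e^{-k(x'-x)}.\tag{5}$$

Since $\tilde a+\tilde b\le\beta+2\delta/\epsilon$, part (b) follows from (4). ∎

## Appendix B. An Airy Lemma

**Lemma 1.** *For every $\xi\in(0,1)$ there exist:*

*(i) a smooth $\chi$, compactly supported in the interior of $\mathcal D$, with $\int\chi^2=1$ and $\int(\chi'^2+|s|\chi^2)\,ds\le\lambda+\xi$;*

*(ii) a bounded $w\in C^1(\mathcal D)$, with bounded Lipschitz derivative, such that $w'(s)+w(s)^2\le|s|-\lambda+\xi$ on $\mathcal D$.*

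*Proof.* The function $f(s)=\mathrm{Ai}(|s|-\lambda)$ is positive in the interior of $\mathcal D$ and decays faster than exponentially. It solves $f''=(|s|-\lambda)f$. On $\mathbb R$ this holds across $0$ because $\mathrm{Ai}'(-\lambda)=0$, and on the half-line $f(0)=0$. In both cases $\int(f'^2+|s|f^2)=\lambda\int f^2$. Cutting off, mollifying and normalizing gives (i).

For (ii), let $w_0$ be the logarithmic derivative of $f$ on $\mathbb R$, or of $\mathrm{Ai}(s-\lambda+\xi/2)$ on the half-line. Then $w_0'+w_0^2-|s|$ is a constant, at most $-\lambda+\xi/2$. The standard expansion $\mathrm{Ai}'(s)/\mathrm{Ai}(s)=-\sqrt s+O(1/s)$ shows that $|w_0|\to\infty$ and $w_0'\to0$ as $|s|\to\infty$.

Choose $M$ so that $|w_0'|\le\xi/2$ wherever $|w_0|\ge M$. Let $F$ be smooth, equal to the identity on $[-M,M]$, with $0\le F'\le1$ and $F'$ compactly supported. Then $w=F\circ w_0$ has the required regularity, and satisfies $w^2\le w_0^2$ and $w'\le w_0'+\xi/2$. ∎

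For $h>0$, put $W(x)=h\,w(hx)$. Uniformly on $\mathcal D$, we have $W=O(h)$, $W'=O(h^2)$ and $\mathrm{Lip}(W')=O(h^3)$, and

$$W'+W^2\le h^3|x|-(\lambda-\xi)h^2.\tag{6}$$

In the remaining appendices we rescale so that $\tau=1$. Wherever Lemma 1 is used, $\xi$ stays fixed while $\theta\to0$ and is sent to $0$ last. Implied constants may depend on $\xi$, but never on $x$.

## Appendix C. Proofs of Proposition 1 and Theorem 2

**Proposition 1.** The upper bound is Theorem 1(a). Every gap in a packing exceeds $2$, so $\Lambda(k+c)\le e^{-c}\Lambda(k)$ for $c\ge0$. Take $c=\epsilon+2\delta/(\epsilon\beta)$. By Theorem 1(b), every feasible $(\epsilon,\delta)$ with $\epsilon>0$ satisfies

$$t^*\le\frac\epsilon\Delta+\epsilon+\frac{2\delta}{\epsilon\beta}.$$

At $\delta=0$ this is the stated lower bound. Two-point packings show that $t^*>0$, because $\beta<1/2$. If $\Delta\to0$ and $\delta=o(\Delta)$, the display eventually fails at $\epsilon=c't^*\Delta$ for each fixed $c'\in(0,1)$. Smaller values of $\epsilon$ are then infeasible too.

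On the half-line, $x\prec x'$ means $x'-x>2r(x)/(1-\theta)$. By induction, every packing has $x_n\ge\bar x_n$, so its $n$th gap exceeds $2\kappa^n/(1-\theta)$. Dilated grids approach these gaps. The norm of a nonnegative matrix is monotone in its entries, which proves the last claim. ∎

**Theorem 2, upper bound.** Let $h^3=(1-\xi)t_0\theta/2$ and $t=t_0-2(\lambda-2\xi)h^2$. We show that

$$a=\beta(\tfrac12-W),\qquad b=\beta(\tfrac12+W)$$

is a $t$-split for small $\theta$. For $x\prec x'$ and $d=x'-x$, condition (3) reads

$$E:=td-2t_0+\log(1+2W(x))+\log(1-2W(x'))\ge0.$$

If $d\ge3$, then $E\ge t_0-O(h)>0$. If $d<3$, Taylor expansion gives

$$E=d\,(t-2W'(x))-2t_0-4W(x)^2+O(h^3).$$

Here $d>r(x)+r(x')\ge2+2\theta|x|-3\theta$, and $t-2W'\ge(1-\xi)t_0$ for small $\theta$. Using (6),

$$E\ge2(t-t_0)+4h^3|x|-4(W'+W^2)-O(h^3)\ge4\xi h^2-O(h^3)>0.$$

Hence $t^*\le t$.

**Theorem 2, lower bound.** Now let $h^3=t_0\theta/2$ and $t=t_0-2(\lambda+2\xi)h^2$. Test the matrix of the grid against the finitely supported vector $v_n=\chi(h\bar x_n)$. This is allowed because finite parts of the grid are limits of packings.

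On the support of $v$ we have $|\bar x_n|=O(1/h)$. The gaps there are $2+2\theta|\bar x_n|+O(\theta)$, so

$$2J_{n,n+1}=e^{-t}\big(1-t\theta|\bar x_n|+O(h^3)\big).$$

It follows that

$$e^t\,v^\top Jv=(1+O(h^3))\sum v_n^2-\tfrac12\sum(v_{n+1}-v_n)^2-t\theta\sum|\bar x_n|v_nv_{n+1}.$$

Divide by $\sum v_n^2$. By Riemann sums with mesh asymptotic to $2h$, the two subtracted terms become $2h^2(\int\chi'^2+o(1))$ and $2h^2(\int|s|\chi^2+o(1))$. Thus, for small $\theta$,

$$\Lambda(t)\ge e^{-t}\big(1-2(\lambda+\xi)h^2-o(h^2)\big)=\beta\big(1+2\xi h^2-o(h^2)\big)>\beta.$$

Hence $t^*\ge t$. Since $2(t_0\theta/2)^{2/3}=2^{1/3}(t_0\theta)^{2/3}$, the two bounds prove the theorem. ∎

## Appendix D. Lower Bound in Theorem 3

**Step 1: the base density.** Put $\gamma=\omega^2+m^2=\omega^2/\cos^2\omega$ and $V=\gamma\mathbf 1_{[-1,1]}-m^2$. The function $g$ is positive and $C^1$, and $-g''=Vg$ away from $\pm1$. Direct calculation gives

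$$\int g^2=1,\qquad\int_{-1}^1g^2=\rho,\qquad\gamma\rho-m^2=\gamma\,g(1)^2=K.\tag{7}$$

Integration by parts gives

$$\int\varphi'^2=\int V\varphi^2+\int g^2\big((\varphi/g)'\big)^2.\tag{8}$$

This holds for compactly supported Lipschitz $\varphi$, and for $\varphi=ge^{uz}$ with $|u|<m$.

Let $\zeta(x)=\int_0^xds/r(s)$. If $y\in\mathcal S(x)$, then $r\ge(1-\theta)r(x)$ between $x$ and $y$, so $(1-\theta)|\zeta(x)-\zeta(y)|\le1$. Drop the last term of (8) and substitute $z=(1-\theta)(\zeta(x)-\zeta(y))$. For every fixed $y\in\mathbb R$ and compactly supported Lipschitz $\varphi$, we obtain

$$\int r\,\varphi'^2\,dx\ge(1-\theta)^2\int\big(\gamma\mathbf 1[y\in\mathcal S(x)]-m^2\big)\frac{\varphi^2}r\,dx.\tag{9}$$

**Step 2: RDP controls Hellinger distance.** For positive numbers $p,q$ with $p/q=e^{2u}$,

$$\begin{aligned}p^\alpha q^{1-\alpha}+q^\alpha p^{1-\alpha}-p-q&=4\sqrt{pq}\,\sinh(\alpha u)\sinh((\alpha-1)u)\\&\ge4\alpha(\alpha-1)\sqrt{pq}\;u\sinh u\\&\ge4\alpha(\alpha-1)(\sqrt p-\sqrt q)^2.\end{aligned}$$

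The last step uses $u\sinh u\ge4\sinh^2(u/2)$.

Under $(\alpha,\epsilon)$-RDP, every $P_x$ is equivalent to $P_0$. Choose jointly measurable densities and put $\psi(x)=\sqrt{dP_x/dP_0}\in L^2(P_0)$. Integrating the inequality shows that neighbors satisfy

$$\|\psi(x)-\psi(x')\|^2\le H^2:=\frac{e^{(\alpha-1)\epsilon}-1}{2\alpha(\alpha-1)}.$$

**Step 3: smoothing.** Fix $\theta$. Take feasible mechanisms along a sequence $\Delta\to0$ with $\epsilon/(2\alpha T\Delta^2)\to c_*<\infty$. Then $H^2/\Delta^2\to Tc_*$.

Define $\Psi(x)=\mathbb E\,\psi(x+\Delta^{1/3}U)$, where $U$ has a fixed smooth density compactly supported in $(0,1)^T$. On compact subsets of the interior of $\mathcal D^T$:

- $\|\Psi(x)-\psi(x)\|\le\lceil\Delta^{-2/3}\rceil H=o(1)$;
- $\|\Psi(x+\Delta v)-\Psi(x)\|\le H$ for every $v\in\{\pm1\}^T$;
- the second derivatives of $\Psi$ have norm $O(\Delta^{-2/3})$.

Taylor's formula gives $\|\sum_jv_j\partial_j\Psi\|\le H/\Delta+O(\Delta^{1/3})$. Squaring and averaging over $v$,

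$$\sum_j\|\partial_j\Psi\|^2\le Tc_*+o(1).\tag{10}$$

By the first property, $n(x):=\|\Psi(x)\|^2=1+o(1)$, and $\Psi(x)^2$ has mass at least $\rho-o(1)$ on $\{y:y_j\in\mathcal S(x_j)\}$.

**Step 4: averaging over true answers.** Let $h^3=2K\theta$ and $\chi_h(x)=\sqrt h\,\chi(hx)$. Fix $j$ and all coordinates except $x_j$. Apply (9), with output $y_j$, to $\varphi=\chi_h(x_j)\Psi(x)(y)$, and integrate over $y\sim P_0$. By (7),

$$\int r\Big(\chi_h'^2\,n+\chi_h\chi_h'\,\partial_jn+\chi_h^2\|\partial_j\Psi\|^2\Big)dx_j\ge(1-\theta)^2K\int\frac{\chi_h^2}r-o(1).$$

The middle term equals $-\int(r\chi_h\chi_h')'(n-1)=o(1)$. Average the other coordinates independently with density proportional to $r\chi_h^2$, sum over $j$, and apply (10). As $\Delta\to0$ we get

$$c_*\ge\frac{(1-\theta)^2K\int\chi_h^2/r-\int r\chi_h'^2}{\int r\chi_h^2}.$$

With $\mu=\int|s|\chi^2$, the three integrals satisfy

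$$\int r\chi_h^2=1+\frac{\theta\mu}h,\qquad\int\frac{\chi_h^2}r\ge1-\frac{\theta\mu}h,\qquad\int r\chi_h'^2=h^2\int\chi'^2+O(\theta h).$$

Since $2K\theta/h=h^2$, we conclude that $c_*\ge K-(\lambda+\xi)h^2-O(h^3)$. ∎

## Appendix E. Upper Bound in Theorem 3

RDP adds over independent releases, so it suffices to treat $T=1$.

**Step 1: tilted noise.** For small $u$, let $G_u=ge^{uz}/\|ge^{uz}\|_2$ and $\Pi(R,u)=\int_{-R}^RG_u^2$. The function $\Pi$ is $C^2$ and even in $u$, with $\Pi(1,0)=\rho$ and $\partial_R\Pi>0$. The equation $\Pi(R(u),u)=\rho$ therefore defines an even $C^2$ function with $R(u)=1+O(u^2)$ and $R'(u)=O(|u|)$.

Between $1$ and $R(u)$ we have $\partial_R\Pi=2g(1)^2+O(u^2)$. Hence

$$\rho-\Pi(1,u)=2g(1)^2(R(u)-1)+O(u^4).$$

By (8) and (7),

$$\|G_u'\|^2=\gamma\Pi(1,u)-m^2+u^2=K-2K(R(u)-1)+u^2+O(u^4).$$

Multiplying by $R(u)^2$ cancels the term in $R(u)-1$:

$$R(u)^2\|G_u'\|^2=K+u^2+O(u^4).\tag{11}$$

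Also $\partial_uG_u=(z-\int zG_u^2)G_u$, so integration by parts gives $\langle G_u',\partial_uG_u\rangle=-1/2$.

**Step 2: the mechanism.** Let $h^3=2(1-\xi)K\theta$, take $W$ from (6), and put $\sigma(x)=r(x)/R(W(x))$. Release

$$Y=x+\sigma(x)Z,\qquad Z\sim G_{W(x)}^2.$$

Constraint (1) holds with equality. The square root of the output density is $\psi(x)=\sigma^{-1/2}G_{W(x)}(z)$, where $z=(y-x)/\sigma$. For $x\ne0$ and $u=W(x)$,

$$\|\partial_x\psi\|_{L^2(dy)}=\Big\|-\frac{G_u'}\sigma+W'\,\partial_uG_u-\frac{\sigma'}\sigma\Big(\frac{G_u}2+zG_u'\Big)\Big\|_{L^2(dz)}.$$

Here $\sigma\ge1/2$ and $\sigma'/\sigma=r'/r-R'(W)W'/R(W)=O(h^3)$. Expanding the square and using (11),

$$\|\partial_x\psi\|^2=\frac{K+W^2}{r^2}+\frac{W'}r+O(h^3).$$

If $\theta|x|\le h$, then $r=1+O(h)$. For small $\theta$, we also have $K/r^2\le K-(2-3h)K\theta|x|\le K-h^3|x|$. So (6) yields

$$\|\partial_x\psi\|^2\le K-(\lambda-\xi)h^2+O(h^3).\tag{12}$$

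If $\theta|x|>h$, the left side is at most $K/(1+h)^2+O(h^2)$. Thus (12) holds there too.

**Step 3: Rényi divergence.** Fix a small $\theta$ and let $p_x=\psi(x)^2$. Since $|(\log g)'|\le m$, both $|\partial_x\log p_x(y)|$ and $|\partial_xz|$ are $O(1+|z|)$. By Grönwall's inequality, for neighbors with $\Delta\le1$,

$$\ell:=\log(p_{x'}/p_x)=O\big(\Delta(1+|z|)\big).$$

Under $P_x$ the variable $z$ has exponential tails, uniformly in $x$. Using $\mathbb E_xe^\ell=1$, Taylor expansion as $\Delta\to0$ gives

$$\mathbb E_xe^{\alpha\ell}=1+\tfrac{\alpha(\alpha-1)}2\,\mathbb E_x\ell^2+O(\Delta^3),\qquad\|\psi(x')-\psi(x)\|^2=\tfrac14\,\mathbb E_x\ell^2+O(\Delta^3).$$

Therefore $D_\alpha(P_{x'}\|P_x)\le2\alpha\Delta^2\sup\|\partial_x\psi\|^2+O(\Delta^3)$, and (12) completes the proof. ∎

## Appendix F. Proof of Theorem 4

Here implied constants may depend on $\theta$.

**Lower bound.** Suppose $|x|\le\Delta$ and $P_0(\mathcal S(x))\le q$. Testing the event $\mathcal S(x)$ gives

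$$\rho\le e^\epsilon q+\delta\quad\text{under DP},\qquad\rho^\alpha q^{1-\alpha}\le e^{(\alpha-1)\epsilon}\quad\text{under RDP}.\tag{13}$$

A slightly dilated grid contains $0$ and $N+O(1)$ other points of $\mathcal D\cap[-\Delta,\Delta]$. Their regions are disjoint, and those other than $\mathcal S(0)$ have total $P_0$-mass at most $\beta$. So (13) holds with $q=\beta/(N-O(1))$, which gives both lower bounds.

**Upper bound.** Partition $\mathcal D$ into cells $C_n=[\bar x_n,\bar x_{n+1})$, and let $n(x)$ index the cell containing $x$. Both endpoints of $\mathcal S(x)$ increase with $x$. Hence $y_n=\max\mathcal S(\bar x_n)=\min\mathcal S(\bar x_{n+1})$ lies in $\mathcal S(x)$ for every $x\in C_n$.

Give $y_n$ the weight $\min\{1,e^{1-\operatorname{dist}(x,C_n)/\Delta}\}$. There are $N+O(1)$ cells meeting $[-\Delta,\Delta]$. Every other cell has length at least $2\theta\Delta$, so those cells have total weight $O(1)$. The sum of all weights is therefore at most some $\bar N=N+O(1)$, uniformly in $x$. Normalize the weights to a distribution $B_x$, and release a sample from

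$$P_x=\rho\cdot(\text{point mass at }y_{n(x)})+\beta B_x.$$

This satisfies (1). For neighbors, $B_x\le e^2B_{x'}$ and $q:=P_{x'}(\{y_{n(x)}\})\ge\beta/\bar N$. Every event $A$ then satisfies

$$P_x(A)\le\delta+(\rho-\delta)\mathbf 1[y_{n(x)}\in A]+e^2P_{x'}(A)\le\delta+\Big(\frac{(\rho-\delta)\bar N}\beta+e^2\Big)P_{x'}(A).$$

This proves the DP bound. For RDP, separating the atom $y_{n(x)}$ gives

$$e^{(\alpha-1)D_\alpha(P_x\|P_{x'})}\le e^{2(\alpha-1)}+(\rho+e^2q)^\alpha q^{1-\alpha}.$$

The last term is convex in $q$, so its maximum on $[\beta/\bar N,1]$ is at an endpoint. The right side is thus at most $(1+o(1))\rho^\alpha(\bar N/\beta)^{\alpha-1}$, as required.

**Gaussian PB-DP.** Outside $\mathcal S(0)$, the PB-DP density at $x=0$ is proportional to its kernel. It is therefore at most the density of $\mathcal N(0,\sigma^2)$ conditioned on $|y|>1$.

If $\sigma\ge\Delta/\log\Delta$, then $P_0(\mathcal S(2\bar x_1))=O(1/\sigma)=O(\log\Delta/\Delta)$. Otherwise, use the normal tail bound $\bar\Phi(s+s')\le\bar\Phi(s)e^{-s'^2/2}$ for $s,s'\ge0$ to get

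$$P_0(\mathcal S(\Delta))\le\exp\!\Big(-\frac{((1-\theta)\Delta-2)^2}{2\sigma^2}\Big)=O(1/\Delta).$$

In both cases (13) gives $\epsilon\ge\log\Delta-\log\log\Delta-O(1)$. ∎
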